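# Active Learning via Regression without Realizability or a Complexity Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** General label complexity bounds for active learning via regression share two features. They assume that the model class is essentially well specified, or that its best member classifies correctly on every subpopulation. They also depend on both a disagreement coefficient $\theta$ and the statistical complexity of the class. We remove both features for convex classes under squared loss. For every convex class and every multi-class distribution, $\tilde O(\theta/\gamma^2)$ labels suffice to estimate the class probabilities within $O(\gamma)$, apart from a mean squared overshoot of the order of the approximation error. A lower bound shows, class by class, that $\theta/\gamma^2$ is the right order. On a fixed pool of $n$ points we obtain a finer characterization: for every convex class, learning a correct binary labeling costs the same as certifying one, up to a factor $O(\log n)$.

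## 1 Introduction

An active learner sees unlabeled data and chooses which labels to pay for. A common way to make this tractable is to model the conditional label distribution $\eta$ by a class $\mathcal F$ and to access $\mathcal F$ through regression [HY19, KAH+19, ZN22, SSSW23]. The learner fits a model, surrounds it with a version space, and queries where the version space is undecided.

This method has two costs. First, the version space must contain the truth, which leads to the realizability assumption $\eta\in\mathcal F$. Passive regression has a guarantee for every distribution in terms of the approximation error [BJM06], and Hanneke and Yang [HY19] asked for an active counterpart. Second, the radius of the version space grows with the statistical complexity of $\mathcal F$. Resolving margins of size $\gamma$ therefore takes about $\theta\cdot\mathsf{comp}(\mathcal F)/\gamma^2$ labels, where $\theta$ is the value function disagreement coefficient.

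Ganju, Aiyer, Sriraman and Sridharan [GASS25] proposed convexity of $\mathcal F$ as a way past realizability. They still assume that the best fit on every subpopulation makes the Bayes decision with a margin, and their bound retains the complexity factor. We show that convexity is enough to remove both costs.

- **Every distribution, no complexity factor (Theorem 4.1).** With $\tilde O(\theta/\gamma^2)$ labels, a learner estimates $\eta$ at resolution $O(\gamma)$ and pays only a constant times the approximation error. The algorithm is oracle-efficient if a point can be labeled repeatedly, or if the misspecification is uniformly at most $\gamma/\sqrt\theta$. Otherwise the guarantee concerns labels only.
- **A lower bound for each class (Theorem 4.2).** Every convex class with probabilities bounded away from zero needs order $\theta/\gamma^2$ labels at a comparable resolution, even under realizability.
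- **Learning costs the same as certifying (Theorem 3.2).** For every convex class on every finite pool, we determine the minimax label complexity of binary classification up to one logarithmic factor. The rates of noisy binary search and of optimal linear design are special cases.

Our algorithms do not center a version space at a fitted model. They center it at a point of $\mathcal F$, chosen before the next labels are seen, at which the competing alternatives average out. Progress is then guaranteed whatever the labels are, and validity is needed for only two linear statistics per prediction.

**Related Work:** Zhu and Nowak [ZN22] use $\tilde O(\theta\,\mathrm{Pdim}(\mathcal F)/\gamma^2)$ labels for general classes. They allow uniform misspecification up to the target error and ask about general approximation error. Puchkin and Zhivotovskiy [PuZ21] handle arbitrary distributions with abstention, using classification oracles and classifier-based disagreement. Like [GASS25], we treat each epoch separately and keep its confident predictions.

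In noiseless query learning, the extended teaching dimension determines the query complexity up to the logarithm of the class size [Heg95]. Price and Zhou [PrZ23] have a similar overhead for agnostic classification. For convex model classes, the bounds of [FRSS22, CFH+24] have an overhead given by the log number, or log fractional covering number, of decisions. For labelings of $n$ points this can be of order $n$. Our certificate cost at a fixed function is the quadratic form of the asymptotic characteristic time of [DK19].

Several tools come from earlier work. Affine procedures are nearly optimal for one linear functional, or one test, over convex sets [Don94, GJN15], and confidence intervals can be tuned to a chosen function [CLX13, AK18]. For well-specified linear classes, optimal design already avoids the complexity factor [KW60]. Our calibration analysis follows the potential argument of [CLW96]. Simulating repeated labels by similar points is due to [HY15], building on [Kää06]. Discounting errors below a threshold also appears in [ACK24].

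## 2 Preliminaries

**Regression-Based Classification:** Let $\mathcal D$ be a distribution on $\mathcal X\times[K]$, with $K\ge2$. We identify a label with its one-hot vector in the simplex $\Delta^K$, so that $\eta(x)=\mathbb E[y\mid x]$. Throughout, $\mathcal F$ is a nonempty convex class of functions $\mathcal X\to\Delta^K$ whose restrictions to finite sets are closed. We make the usual measurability assumptions. The approximation error is

$$\mathsf A=\inf_{f\in\mathcal F}\mathbb E\|f(x)-\eta(x)\|_2^2 .$$

We write $\mathcal E_{0\text{-}1}(f)$ for the excess risk of the classifier $\arg\max_c f(x)[c]$ over the Bayes classifier. The difference between the two largest entries of $v$ is $\mathsf{margin}(v)$.

**Definition 2.1 (Least Squares Oracle).** Given points $x_j$ and targets $t_j\in\mathbb R^K$, the oracle returns a minimizer over $\mathcal F$ of $\sum_j\|f(x_j)-t_j\|_2^2$.

**Learning Protocols:** In the *standard protocol*, the learner draws as many unlabeled examples from $\mathcal D$ as it wishes and may query the single label attached to each. With *repeatable labels*, it may also request further independent labels at a point it has drawn. For countable $\mathcal X$ the protocols have the same label complexity, since the learner can wait for a point to recur.

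**Additional Notation and Definitions:** Let $\|v\|_\mu^2=\mathbb E_{x\sim\mu}\|v(x)\|_2^2$.

**Definition 2.2 (Value Function Disagreement Coefficient, [FRSX20]).** $\theta(\mathcal F,\gamma)$ is the least $\theta\ge1$ such that, for all finitely supported distributions $\mu$, all $g\in\mathcal F$, all $t>\gamma$ and all $r>0$,

$$\mu\{x:\exists f\in\mathcal F,\ \|f(x)-g(x)\|_2>t,\ \|f-g\|_\mu\le r\}\le\theta r^2/t^2 .$$

This is at most the coefficient $\theta_{\rm val}(\mathcal F,\gamma)$ of [GASS25]. We measure error beyond a tolerance $\rho$ by

$$D_\rho(f,f')=\mathbb E_x\big(\|f(x)-f'(x)\|_\infty-\rho\big)_+^2 ,$$

and write $\hat D_\rho$ for its average over a sample. Both satisfy

$$D_{\rho+\rho'}(f,f'')\le2D_\rho(f,f')+2D_{\rho'}(f',f''). \tag{1}$$

## 3 Prelude: Binary Classification on a Fixed Pool

In this section $\mathcal X=[n]$, labels are repeatable and lie in $\{0,1\}$, and a function is a vector $f\in[0,1]^n$ of probabilities of the label $1$. Fix $\gamma>0$. For a sign $s$, let

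$$\mathcal F_i^s=\{f\in\mathcal F: s(f_i-\tfrac12)\ge\gamma\}.$$

A labeling $h\in\{+,-\}^n$ is *wrong* for $f$ if $f\in\mathcal F_i^{-h_i}$ for some $i$. Let $N^*(\delta)$ be the least query budget with which some learner, for every $\eta\in\mathcal F$, returns a wrong labeling with probability at most $\delta$.

**Definition 3.1 (Certificate Complexity).** For $\nu\in\mathbb R_{\ge0}^n$, put $\|v\|_\nu^2=\sum_j\nu_jv_j^2$. A *certificate* for $g\in\mathcal F$ is a pair $(h,\nu)$ such that $\|f-g\|_\nu\ge1$ for every $f\in\mathcal F$ for which $h$ is wrong. Its cost is $\sum_j\nu_j$. Let $V$ be the supremum over $g\in\mathcal F$ of the infimal cost of a certificate for $g$.

A certificate is a query plan with which someone who already knows $g$ could justify an answer.

**Theorem 3.2.** *For every convex $\mathcal F\subseteq[0,1]^n$ and $0<\delta<1/4$,*

$$N^*(\delta)\le\big\lceil96\,V\ln(n/\delta)\big\rceil .$$

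*If $\mathcal F\subseteq[\frac14,\frac34]^n$, then also $N^*(\delta)\ge\frac3{32}V\ln\frac1{4\delta}$.*

*Proof.* If $\mathcal F_i^s$ is empty, the answer $h_i=-s$ is always safe. Let $I$ be the set of remaining indices, which we may assume is nonempty.

*The algorithm.* Maintain scores $S_i^s$, initially zero, which measure the evidence against $\mathcal F_i^s$. Put $\alpha=1/16$, $Z_i=e^{-\alpha(S_i^++S_i^-)}$, $Z=\sum_{i\in I}Z_i$ and $q_i=Z_i/Z$. For $g\in\mathcal F$ and a probability vector $\nu$, define

$$\Gamma(g,\nu)=\sum_{i\in I}q_i\sum_s\min_{f\in\mathcal F_i^s}\|f-g\|_\nu^2 .$$

This function is continuous, convex in $g$ and concave in $\nu$. Normalizing a certificate shows that $\max_\nu\Gamma(g,\nu)\ge1/V$ for every $g$. By the minimax theorem, some $\nu$ has $\min_g\Gamma(g,\nu)\ge1/V$.

In each round, take such a $\nu$, a minimizer $g$, and the corresponding nearest points $g+v_i^s\in\mathcal F_i^s$. The weighted mean of these points lies in $\mathcal F$ and minimizes the weighted sum of squared distances to them. Hence

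$$\sum_iq_i(v_i^++v_i^-)=0\quad\text{on the support of }\nu. \tag{2}$$

Query $j\sim\nu$, observe $y$, and add to each $S_i^s$ the quantity

$$X_i^s=(y-g_j-v_{ij}^s)^2-(y-g_j)^2=(v_{ij}^s)^2-2v_{ij}^s(y-g_j).$$

After $N$ rounds, output at each $i$ the sign with the smaller score. We will use $|X_i^s|\le2|v_{ij}^s|\le2$, and $e^u\le1+u+u^2$ for $|u|\le1$.

*Validity.* Suppose $\eta\in\mathcal F_i^s$. Since $g+v_i^s$ is a projection of $g$ onto this convex set, conditionally on the past,

$$\mathbb EX_i^s=\|\eta-g-v_i^s\|_\nu^2-\|\eta-g\|_\nu^2\le-\|v_i^s\|_\nu^2 .$$

Thus $\mathbb Ee^{\alpha X_i^s}\le1-(\alpha-4\alpha^2)\|v_i^s\|_\nu^2\le1$, and $\mathbb Ee^{\alpha S_i^s}\le1$ at all times.

*Progress.* Let $\Gamma_j=\sum_iq_i\sum_s(v_{ij}^s)^2$. By (2), $\sum_iq_i(X_i^++X_i^-)=\Gamma_j$ for either value of $y$. Also $\sum_iq_i(X_i^++X_i^-)^2\le8\Gamma_j$. A round therefore multiplies $Z$ by at most $1-(\alpha-8\alpha^2)\Gamma_j=1-\Gamma_j/32$. Since $\mathbb E_{j\sim\nu}\Gamma_j\ge1/V$, at the end $\mathbb EZ\le ne^{-N/(32V)}$.

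*Error probability.* An error at $i$ requires $\eta\in\mathcal F_i^s$ and $S_i^s\ge S_i^{-s}$. In that case $(e^{\alpha S_i^s})^{2/3}Z_i^{1/3}\ge1$. By Hölder's inequality, the probability of any error is at most

$$\sum_i(\mathbb EZ_i)^{1/3}\le n^{2/3}(\mathbb EZ)^{1/3}\le ne^{-N/(96V)} .$$

*Lower bound.* Run a successful $N$-query learner under $g\in\mathcal F$. Let $\nu_j$ be its expected number of queries at $j$, and let $h_i$ be a sign it outputs at $i$ with probability at least $1/2$. If $f\in\mathcal F_i^{-h_i}$, this output has probability at most $\delta$ under $f$. The chain rule and data processing for relative entropy give

$$\tfrac{16}3\|f-g\|_\nu^2\ge\mathrm{KL}(\mathbb P_g\,\|\,\mathbb P_f)\ge\tfrac12\ln\tfrac1{4\delta}.$$

Rescaling $\nu$ gives a certificate for $g$ of cost at most $32N/(3\ln\frac1{4\delta})$. ∎

For nondecreasing vectors, $V\le2/\gamma^2$: put weight $\gamma^{-2}$ on the two points between which $g$ crosses $1/2$. This recovers the $\Theta(\gamma^{-2}\log n)$ rate of noisy binary search [KK07], so the logarithm cannot be removed. For a class of affine dimension $d$, a G-optimal design [KW60] gives $V\le d/\gamma^2$.

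The size of the class never enters the theorem. It therefore applies to $(\mathcal F+\mathcal B)\cap[\frac14,\frac34]^n$ for any compact convex set $\mathcal B$ of model errors. This determines, up to the same logarithm, the cost of tolerating those errors.

## 4 Multi-Class Active Learning on Every Distribution

We now allow arbitrary $\mathcal X$, $K$ and $\eta$. Fix $\gamma\in(0,\frac12)$ and a finite $\theta\ge\theta(\mathcal F,\gamma)$, and put $\lambda=\theta/\gamma$. The learner draws a pool $x_1,\dots,x_n$. For a pair $p=(i,c)$ we write $f_i=f(x_i)$ and $f_p=f(x_i)[c]$. For $Q\subseteq[n]$, let $\langle u,v\rangle_Q=|Q|^{-1}\sum_{i\in Q}\langle u_i,v_i\rangle$, with norm $\|\cdot\|_Q$.

**Choosing the Center:** An epoch works with a set $Q$ of unfinished points and a distribution $\pi$ on $Q\times[K]$ whose marginal on $Q$ is uniform. For $g\in\mathcal F$, a pair $p$ and a sign $s$, define

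$$v_p^s=\arg\max_{v\in(\mathcal F-g)|_Q}\big\{s\,v_p-\lambda\|v\|_Q^2\big\},\qquad d_p^s=s\,(v_p^s)_p,\qquad w_p^s=2\lambda v_p^s .$$

Completing the square shows that $g+v_p^s$ is one oracle call, with targets $g$ shifted by $s|Q|/(2\lambda)$ in entry $p$. Put

$$W_p=\sum_s\big(d_p^s-\lambda\|v_p^s\|_Q^2\big),\qquad a_p=\Big(1-\frac{W_p}{12\gamma}\Big)_+,\qquad r(g)=\sum_p\pi_pa_p(v_p^++v_p^-).$$

Here $W_p$ measures how far entry $p$ can move near $g$, and $a_p$ discounts pairs for which this is large. We call $p$ *live* if $\pi_pa_p>0$. In analogy with (2), we choose $g$ so that $r(g)$ is nearly zero. This uses no labels.

**Affine Bands:** Let $S\subseteq Q$ be the queried points, with labels $y=(y_j)_{j\in S}$. For $z$ in the convex set $\mathcal Z=\{z:\|z_j-y_j\|_2\le\sqrt2\text{ for all }j\in S\}$, define

$$u_p(z)=g_p+d_p^++\langle w_p^+,z-g\rangle_S,\qquad l_p(z)=g_p-d_p^--\langle w_p^-,z-g\rangle_S .$$

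Under realizability, $l_p(y)$ and $u_p(y)$ are confidence bounds for $\eta_p$ at live pairs, up to an additive $\gamma$. Because $r(g)$ is nearly zero, their weighted average width is $O(\gamma)$ for every $z\in\mathcal Z$. The *narrow* pairs are

$$\mathsf{Nar}(z)=\{p\text{ live}:u_p(z)-l_p(z)\le\omega(z)\},\qquad\omega(z)=4\sum_p\pi_pa_p\big(u_p(z)-l_p(z)\big)_+ .$$

**The Obstacle of Misspecification:** A model error $\xi=\eta-f$ can shift a bound by order $\sqrt\theta\,\|\xi\|_S$. Using the bands as they stand could thus multiply the approximation error by $\theta$. However, the single vector $z^*=y-\xi|_S$ repairs all the bands at once. We search for it by online gradient steps, checking the bands at random points.

Each check uses a *probe* of a point $x_i$, which is the average of $\ell$ fresh labels with mean $\tilde\eta(x_i)$. With repeatable labels, $\tilde\eta=\eta$. In the standard protocol, the labels come from fresh points similar to $x_i$, as described in Lemma 5.

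---

**Algorithm 1: Active Learning with Calibrated Bands**

**Parameters:** pool size $n$ and a large absolute constant $C_1$. Set $L=\ln(nK)$, $\Lambda=1+\ln K$, $R=100\theta$, and

$$M=\lceil4\Lambda\ln(n\Lambda)\rceil,\quad k=\lceil C_1\theta L/\gamma^2\rceil,\quad\ell=\lceil C_1L/\gamma^2\rceil,\quad T=\lceil RM\rceil .$$

1. Draw the pool. Set $Q=[n]$, $\hat\eta=0$, and $\mathcal C_i=[K]$ for all $i$.
2. While $|Q|>k$, run an epoch:
   - **(a)** Set $\pi_{(i,c)}=\mathbb 1\{c\in\mathcal C_i\}/(|Q||\mathcal C_i|)$. Find $g\in\mathcal F$ with $\|r(g)\|_Q\le\gamma/(6\lambda n)$.
   - **(b)** Query a uniformly random $k$-subset $S\subseteq Q$. Set $z^1=y$.
   - **(c)** For $t=1,\dots,T$, draw $i$ uniformly from $Q$ and probe it, obtaining $\hat y$. Over $p=(i,c)\in\mathsf{Nar}(z^t)$, find the largest of the numbers $\hat y[c]-u_p(z^t)$ (with sign $s=+$) and $l_p(z^t)-\hat y[c]$ (with sign $s=-$). If it equals $37\gamma+b$ with $b>0$, let $z^{t+1}$ be the projection of $z^t+(b/R)\,w_p^s|_S$ onto $\mathcal Z$. Otherwise set $b=0$ and $z^{t+1}=z^t$.
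   - **(d)** Choose $z$ uniformly from $z^1,\dots,z^T$. *Settle* each $p=(i,c)\in\mathsf{Nar}(z)$: set $\hat\eta_p$ to $u_p(z)$ clipped to $[0,1]$, and delete $c$ from $\mathcal C_i$.
   - **(e)** Remove from $Q$ the set $S$ and every $i$ with $\mathcal C_i=\emptyset$.
3. Return $\hat f\in\mathcal F$ minimizing $\hat D_{757\gamma}(\cdot,\hat\eta)$ on the pool to within $1/n$.

---

**Theorem 4.1.** *There is an absolute constant $C\ge1$ with the following property. Let $\mathcal F$ be convex, let $\gamma,\epsilon\in(0,\frac12)$, and let $\theta\ge\theta(\mathcal F,\gamma)$ be finite. For a suitable $n=\tilde O(\theta/(\gamma^2\epsilon))$ and every distribution $\mathcal D$, Algorithm 1 in the standard protocol makes at most*

$$N=C\,\frac{\theta}{\gamma^2}\,\log^2K\,\log^3\frac{K\theta}{\gamma\epsilon}$$

*label queries and returns $\hat f\in\mathcal F$ with*

$$\mathbb E\,D_{C\gamma}(\hat f,\eta)\le C\mathsf A+\epsilon .$$

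*In each of the following cases it needs only the $n$ pool points and $\mathrm{poly}(\theta,K,1/\gamma,1/\epsilon)$ oracle calls and arithmetic operations.*

1. *Labels are repeatable.*
2. *Some $f\in\mathcal F$ has $\|f(x)-\eta(x)\|_2\le\gamma/\sqrt\theta$ almost surely, and step (c) is skipped, with $z=y$. In this case the term $C\mathsf A$ is absent.*

The next result holds for each class separately.

**Theorem 4.2.** *Let $\mathcal F$ be convex with $f(x)[c]\ge p_0>0$ for all $f,x,c$. Let $1\le\theta'<\theta(\mathcal F,\gamma)$ and $\rho=\gamma/(4\sqrt K)$. There is a marginal distribution under which every learner that achieves $\mathbb ED_\rho(\hat f,\eta)\le\rho^2/(8\theta')$ for all $\eta\in\mathcal F$ needs at least $p_0\theta'/(16\gamma^2)$ queries. This holds even for improper learners with repeatable labels.*

For fixed $K$ and $p_0$, the coefficient $\theta$ alone therefore determines the distribution-free label complexity of accurate estimation at resolution $\gamma$, up to logarithms and a constant rescaling of $\gamma$. For classification we obtain the following.

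**Corollary 1.** *For every distribution, the output of Algorithm 1 satisfies*

$$\mathbb E\,\mathcal E_{0\text{-}1}(\hat f)\le4C\gamma\,\mathbb P[\mathsf{margin}(\eta(x))\le4C\gamma]+4(\mathsf A+\epsilon)/\gamma .$$

*In particular:*

- *Under Massart noise with margin $\gamma_0$, take $\gamma\asymp\gamma_0$. The expected excess risk is $O(\mathsf A/\gamma_0)+\varepsilon$ after $\tilde O(\theta/\gamma_0^2)$ labels, with polylogarithmic dependence on $1/\varepsilon$.*
- *Under Tsybakov noise, $\mathbb P[\mathsf{margin}(\eta(x))\le t]\le c_0t^\beta$ for all $t>0$, take $\gamma\asymp\varepsilon^{1/(1+\beta)}$. If $\mathsf A\le\varepsilon^{(2+\beta)/(1+\beta)}$, the expected excess risk is $O_{c_0,\beta}(\varepsilon)$ after $\tilde O(\theta\,\varepsilon^{-2/(1+\beta)})$ labels.*

The condition on $\mathsf A$ is the one under which the passive bound of [BJM06] gives excess risk $O(\varepsilon)$ with unlimited labels.

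**Algorithm 1 vs. Prior Methods:** Table 1 extends the comparison in [GASS25].

| Algorithm | Assumption | Labels, up to logarithms |
|---|---|---|
| [HY19] | realizability | $d\,\theta_{\rm sgn}\,\varepsilon^{-2/(1+\beta)}$ |
| [ZN22] | realizability | $d\,\theta_{\rm val}\,\varepsilon^{-2/(1+\beta)}$ |
| [GASS25] | convex $\mathcal F$; their Assumption 2 with $\psi(t)=t$ | $d\,\theta_{\rm val}^{\beta/(\beta+2)}\varepsilon^{-2/(1+\beta)}$ |
| Algorithm 1 | convex $\mathcal F$; $\mathsf A\le\varepsilon^{(2+\beta)/(1+\beta)}$ | $\theta\,\varepsilon^{-2/(1+\beta)}$ |

*Table 1: Binary classification under Tsybakov noise. Here $d=\mathrm{Pdim}(\mathcal F)$ and $\theta_{\rm sgn}$ is the classifier-based disagreement coefficient.*

**Claim 1.** *Let $K=2$ and let $\mathcal F$ be convex.*

1. *If $\mathrm{Pdim}(\mathcal F)\le d$ with $d\ge1$, then $\theta(\mathcal F,\gamma)\le d$.*
2. *If $\mathcal F$ contains the constant $1/2$, then Assumption 2 of [GASS25] for squared loss with $\psi(t)=t$ implies $\mathsf A=0$.*

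The last row is thus never larger than the others, and for classes containing $1/2$ its assumption is the weakest in the table. It is also minimax optimal up to logarithms. The class of all functions on $d$ points has $\theta\le d$, and [HY15, Theorem 5] gives a lower bound of order $d\,\varepsilon^{-2/(1+\beta)}$ for it when $c_0$ is large enough and $\varepsilon$ is small.

The improvement is greater for infinite-dimensional classes. Consider the $1$-Lipschitz functions on a space that splits into $m$ cells of diameter $\gamma/4$. Any cell meeting the set in Definition 2.2 has mass at most $4r^2/t^2$, so $\theta\le4m$. Under Massart noise Corollary 1 is polylogarithmic in $1/\varepsilon$. On a Euclidean cube, the complexity factor in the earlier general bound grows polynomially in $1/\varepsilon$.

For general $\psi$, the theorem of [GASS25] is not subsumed: its assumption can give vanishing excess risk while $\mathsf A>0$. It also covers other losses and can use fewer unlabeled points.

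**The Role of Convexity:** Both algorithms use convexity to keep the average of the alternatives inside the class. Theorem 3.2 fails without it.

**Example 1.** Let $\gamma=1/4$, and let $\mathcal F\subseteq\{\frac14,\frac34\}^n$ be a code of size $2^{\Omega(n)}$ and Hamming distance at least $n/4$. The weights $\nu_j=16/n$ certify every codeword, so $V\le16$. A correct labeling identifies the codeword, so learning takes $\Omega(n)$ binary labels.

## 5 Discussion

For convex classes under squared loss, disagreement alone governs the number of labels, and misspecification costs the same order as in the classical passive bound. Two questions remain.

**Efficiency with One Label per Point:** Under general misspecification, our probes in the standard protocol may need a very large number of unlabeled points. We do not know whether the same guarantee is possible with a polynomial pool and polynomially many oracle calls.

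**Nonlinear Links:** We use convexity of the class of conditional probabilities. A convex class of logits need not have this property, and we do not know whether the complexity factor can be removed in that case.

## A Proof of Main Result (Theorem 4.1)

The proof uses Lemmas 1–5, which follow it. Take

$$n=\big\lceil C_2\,\theta\gamma^{-2}\epsilon^{-1}\log^4(K\theta/(\gamma\epsilon))\big\rceil$$

with $C_2$ a sufficiently large absolute constant. In particular, $n\ge MT$.

Fix any $f\in\mathcal F$, which the algorithm does not know, and put $\xi=\eta-f$. Define the bias of a probe and the violation of the narrow bands by

$$m_p=(|\tilde\eta_p-f_p|-35\gamma)_+,\qquad e_i(z)=\max_{p=(i,c)\in\mathsf{Nar}(z)}\max\{0,\ f_p-u_p(z),\ l_p(z)-f_p\}.$$

Empty maxima are zero. Let $H_i(z)=(e_i(z)-73\gamma)_+$, and write $\bar e,\bar H$ for averages over $Q$.

**Number of labels.** By Markov's inequality, the pairs of width greater than $\omega(z)$ have total weight $\sum\pi_pa_p\le1/4$. Lemma 1(iii) then gives $\pi(\mathsf{Nar}(z))\ge1/4$ for every $z$.

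Consider $\Phi=\sum_{i\in Q}\sum_{j=1}^{|\mathcal C_i|}1/j$, which satisfies $|Q|\le\Phi\le\Lambda|Q|$. An epoch decreases $\Phi$ by at least $|Q|\,\pi(\mathsf{Nar}(z))\ge\Phi/(4\Lambda)$. There are therefore at most $M$ epochs. The number of labels is at most $M(k+T\ell)=O(\theta\gamma^{-2}M^2L)$, which is the stated bound.

**Error in one epoch.** For $z\in\mathcal Z$ we have $\|z-g\|_S\le3$, and also $\|r(g)\|_S\le n\|r(g)\|_Q$. By Lemma 1(ii) and step (a),

$$\sum_p\pi_pa_p\big(u_p(z)-l_p(z)\big)=\sum_p\pi_pa_p(d_p^++d_p^-)+2\lambda\langle r(g),z-g\rangle_S\le25\gamma .$$

A live pair $p=(i,c)$ of negative width is narrow, so it satisfies $l_p-u_p\le2e_i$. Since $\pi$ has a uniform marginal on $Q$, it follows that $\omega\le100\gamma+8\bar e$. Every pair settled in the epoch therefore satisfies

$$|\hat\eta_p-f_p|\le\omega+e_i\le757\gamma+8\bar H+H_i .$$

Define the cost of the epoch by

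$$\mathsf{cost}=\sum_{i\in Q}\ \max_{p=(i,c)\in\mathsf{Nar}(z)}\big(|\hat\eta_p-f_p|-757\gamma\big)_+^2 .$$

Then $\mathsf{cost}\le n$, and

$$\mathsf{cost}\le\sum_{i\in Q}(8\bar H+H_i)^2\le81\sum_{i\in Q}H_i(z)^2. \tag{3}$$

**Error on the pool.** Condition on the pool and on $\tilde\eta$. Call a probe *accurate* if $\|\hat y-\tilde\eta(x_i)\|_\infty\le\gamma$. There are at most $MT\le n$ probes, so by Hoeffding's inequality all are accurate with probability at least $1-1/n$. For the analysis, replace each inaccurate probe by $\tilde\eta(x_i)$. This changes the expectation of $n\hat D_{757\gamma}(\hat\eta,f)\in[0,n]$ by at most $1$.

Given the past, $\mathbb E[|Q|\,\|\xi\|_S^2]\le\sum_{i\le n}\|\xi_i\|_2^2$. By (3) and Lemmas 2 and 3, each epoch has

$$\mathbb E\,\mathsf{cost}\le810\,\mathbb E\sum_{p\in\mathsf{Nar}(z)}m_p^2+\frac{324}M\sum_{i\le n}\|\xi_i\|_2^2+\frac1n .$$

Each pair is settled at most once, so each $m_p^2$ is charged at most once over the whole run. At most $(M+1)k$ points end with an unsettled coordinate, and each contributes at most $1$. Summing over epochs,

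$$\mathbb E\big[n\hat D_{757\gamma}(\hat\eta,f)\big]\le810\sum_pm_p^2+324\sum_i\|\xi_i\|_2^2+(M+1)k+2 .$$

We now average over the pool and $\tilde\eta$. Lemma 5 bounds the first sum in the standard protocol. With repeatable labels we simply have $m_p\le|\xi_p|$. In both cases,

$$\mathbb E\hat D_{757\gamma}(\hat\eta,f)=O\big(\mathbb E\|\xi(x)\|_2^2+Mk/n\big). \tag{4}$$

**Error on the population.** By step 3 and (1),

$$\hat D_{1514\gamma}(\hat f,f)\le4\hat D_{757\gamma}(\hat\eta,f)+2/n.$$

With $\epsilon_n$ as in Lemma 4, that lemma gives

$$\mathbb ED_{1530\gamma}(\hat f,f)\le12\,\mathbb E\hat D_{757\gamma}(\hat\eta,f)+6/n+\epsilon_n. \tag{5}$$

Moreover, $D_{1530\gamma}(\hat f,\eta)\le2D_{1530\gamma}(\hat f,f)+2\mathbb E\|\xi(x)\|_2^2$. For $C_2$ large, the terms arising from (4) and (5) that do not involve $\xi$ total at most $\epsilon$. Taking the infimum over $f$ proves the error bound.

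**Case 2.** Take $f$ as in the statement and $z=y$. On the event of Lemma 2, replacing $z^*$ by $y$ moves each live bound by at most $\sqrt R\,\|\xi\|_S\le10\gamma$. Thus $e_i\le11\gamma$, and the epoch has zero cost by (3). So (4) holds without its first term. Finally, $D_{1531\gamma}(\hat f,\eta)\le D_{1530\gamma}(\hat f,f)$.

**Computation.** By Lemma 1(iv), step (a) takes $O(\lambda n^2/\gamma^2)$ iterations, each with at most $2nK$ oracle calls. Step 3 minimizes a convex function that is $2$-Lipschitz for $\|\cdot\|_{[n]}$ over a set of diameter at most $\sqrt2$. Projected subgradient descent does this with $O(n^2)$ oracle calls. In cases 1 and 2, all other steps are explicit and use no further unlabeled points. ∎

### A.1 Properties of the Center

**Lemma 1.** *For every $g\in\mathcal F$, the following hold.*

*(i) For all $f\in\mathcal F$, $p$ and $s$: $\ s(f_p-g_p)\le d_p^s+\langle w_p^s,f-g\rangle_Q$.*

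*(ii) We have $0\le a_p\le1$. If $a_p>0$, then $d_p^++d_p^-\le24\gamma$ and $\|w_p^s\|_Q^2\le48\theta$.*

*(iii) $\sum_p\pi_pa_p\ge1/2$.*

*(iv) For any $\zeta>0$, the iteration $g\leftarrow g+\frac{3\gamma}8r(g)$ stays in $\mathcal F|_Q$ and reaches $\|r(g)\|_Q\le\zeta$ within $32/(\lambda\zeta^2)$ steps.*

*Proof.* All unmarked norms and inner products are those of $Q$. Write $v=v_p^s$ and $d=d_p^s$. First-order optimality over the convex set $\mathcal F-g$ gives

$$s(f_p-g_p)\le d-2\lambda\|v\|^2+2\lambda\langle v,f-g\rangle,$$

which implies (i). Taking $f=g$ gives

$$2\lambda\|v\|^2\le d\le1. \tag{6}$$

Hence $d-\lambda\|v\|^2\ge\max\{d/2,\lambda\|v\|^2\}\ge0$, so $W_p\ge0$. If $a_p>0$, then $W_p<12\gamma$. In that case $d_p^++d_p^-\le2W_p\le24\gamma$ and $\|w_p^s\|^2\le4\lambda W_p\le48\theta$. This proves (ii).

For (iii), suppose $W_{(i,c)}>4\gamma$. Then $d>2\gamma$ for one of the two signs. By convexity, $g+(2\gamma/d)v$ is the restriction of a member of $\mathcal F$. It differs from $g$ by at least $2\gamma$ at $x_i$. By (6), its squared distance from $g$ is at most $2\gamma^2/(\lambda d)\le\gamma^2/\theta$.

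Apply Definition 2.2 to the empirical distribution of $Q$, with $t\uparrow2\gamma$. At most a quarter of the indices $i$ admit such a $c$. At every other index, $a_{(i,c)}\ge2/3$ for all $c$. This proves (iii).

For (iv), put $\tau=12\gamma$, $\alpha=\tau/32\le1/2$, $r=r(g)$ and $h=\alpha r$. The point $g+h$ is a convex combination of $g$ and the points $g+v_p^s$. Using these same points as candidates at the new center shows that

$$W_p(g+h)\ge W_p(g)+\tau\chi_p,\qquad\text{where }\chi_p=\frac{2\lambda}\tau\langle v_p^++v_p^--h,\,h\rangle .$$

Thus $a_p(g+h)^2\le(a_p(g)-\chi_p)^2$. By (6), both $\|v_p^++v_p^-\|$ and $\|h\|$ are at most $\sqrt{2/\lambda}$. Therefore

$$\chi_p^2\le\frac{32\lambda\alpha^2}{\tau^2}\|r\|^2=\frac\lambda{32}\|r\|^2,\qquad\sum_p\pi_pa_p\chi_p\ge\frac{2\lambda}\tau(\alpha-\alpha^2)\|r\|^2\ge\frac\lambda{32}\|r\|^2 .$$

The potential $\sum_p\pi_pa_p^2\in[0,1]$ consequently drops by at least $\lambda\|r\|^2/32$ in each step. ∎

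### A.2 Concentration and Calibration

**Lemma 2.** *Let $z^*=y-\xi|_S\in\mathcal Z$. Conditionally on the pool and the earlier epochs, with probability at least $1-n^{-2}$, every live $p$ and both signs $s$ satisfy*

$$\|w_p^s\|_S^2\le R,\qquad l_p(z^*)-\gamma\le f_p\le u_p(z^*)+\gamma .$$

*Proof.* The pool labels in $Q$ have not been queried, so they are conditionally independent with means $\eta_j$. Fix $w=w_p^s$ for a live $p$. It was chosen before $S$. For $j\in Q$, put

$$X_j=\langle w_j,\ (y_j-\eta_j)+(f_j-g_j)\rangle .$$

We have $\|w_j\|_2\le2\sqrt2\lambda$ and $|X_j|\le2\sqrt2\|w_j\|_2\le8\lambda$. For uniform $j$, the mean of $X_j$ is $\langle w,f-g\rangle_Q$, and its second moment is at most $384\theta$. Similarly, $\|w_j\|_2^2$ is at most $8\lambda^2$ and has mean at most $48\theta$.

Bernstein's inequality applies to averages over $S$ as it does to independent samples. Indeed, for the moment generating functions $\varphi_j$ of the summands, Maclaurin's inequality gives $\mathbb E_S\prod_{j\in S}\varphi_j\le(|Q|^{-1}\sum_j\varphi_j)^k$. Since $\lambda=\theta/\gamma$, except with probability $3\exp(-k\gamma^2/(800\theta))$ we obtain

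$$\big|\langle w,z^*-g\rangle_S-\langle w,f-g\rangle_Q\big|\le\gamma,\qquad\|w\|_S^2\le100\theta .$$

Take a union bound over the at most $2nK$ vectors $w$, with $C_1$ large, and apply Lemma 1(i). ∎

**Lemma 3.** *Fix $S$ and $y$ for which the conclusion of Lemma 2 holds, and suppose that probes are always accurate. Then, over the randomness of steps (c) and (d),*

$$\mathbb E\sum_{i\in Q}H_i(z)^2\le10\,\mathbb E\sum_{p\in\mathsf{Nar}(z)}m_p^2+\frac{4|Q|}M\|\xi\|_S^2 .$$

*Proof.* Consider step $t$, with sampled index $i$. Let $B$ be the largest $m_p$ over $p=(i,c)\in\mathsf{Nar}(z^t)$. For these pairs, $|\hat y[c]-f_p|\le36\gamma+B$. The probe violates their bounds by at most $37\gamma+b$. Hence

$$H_i(z^t)\le b+B. \tag{7}$$

Suppose $b>0$ and the update uses $w=w_p^+$. Then

$$\langle w,z^*-z^t\rangle_S=u_p(z^*)-u_p(z^t)\ge f_p-\gamma-u_p(z^t)\ge b-B .$$

If it uses $w=w_p^-$, the same bound follows from $\langle w,z^*-z^t\rangle_S=l_p(z^t)-l_p(z^*)$.

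Put $P_t=\|z^t-z^*\|_S^2$. Projection onto $\mathcal Z$ does not increase the distance to $z^*$, and $\|w\|_S^2\le R$. Therefore

$$R(P_t-P_{t+1})\ge2b(b-B)-b^2\ge\tfrac12b^2-2B^2 .$$

This also holds when $b=0$. Together with (7), it gives

$$H_i(z^t)^2\le10B^2+4R(P_t-P_{t+1}).$$

The index $i$ is uniform on $Q$ given $z^t$. Take expectations, multiply by $|Q|$, and average over $t$. The last term telescopes, with $P_1=\|\xi\|_S^2$ and $R/T\le1/M$. ∎

### A.3 Supporting Lemmas

We use one standard covering bound ([ABCH97]; see [AB99, Theorem 12.8]). Suppose a $[0,1]$-valued class has fat-shattering dimension at most $d$ at margin $\alpha\in(0,1)$, where $d\ge1$. Then on any $m$ points it has a sup-norm $4\alpha$-cover of log cardinality $O(d\log^2(2m/\alpha))$.

**Lemma 4.** *Fix $f\in\mathcal F$ and $\rho\ge0$. For an i.i.d. sample of size $n$,*

$$\mathbb E\sup_{f'\in\mathcal F}\big[D_{\rho+16\gamma}(f',f)-3\hat D_\rho(f',f)\big]\le\epsilon_n:=\frac{C_3\,\theta\log^2(nK/\gamma)}{\gamma^2n},$$

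*where $C_3$ is an absolute constant.*

*Proof.* View $\mathcal F$ as a real-valued class on $\mathcal X\times[K]$. We first bound its fat-shattering dimension. Suppose that $(x_i,c_i)_{i\le m}$ are shattered at margin $2\gamma$ by functions $f_\sigma$, $\sigma\in\{\pm1\}^m$. For uniform $\sigma$, the functions $g=\mathbb Ef_\sigma$ and $g^i=\mathbb E[f_\sigma\mid\sigma_i=1]$ belong to $\mathcal F$.

We have $g^i-g=\mathbb E[\sigma_if_\sigma]$, so $(g^i-g)(x_i)[c_i]\ge2\gamma$. Bessel's inequality gives $\sum_i\|(g^i-g)(x)\|_2^2\le1$ at every $x$. Under the empirical distribution $\mu$ of the $x_i$, at least half the indices thus have $\|g^i-g\|_\mu^2\le2/m$. Definition 2.2 with $t\uparrow2\gamma$ gives $m\le\theta/\gamma^2$.

By Jensen's inequality, we may replace $D_{\rho+16\gamma}$ by its average over an independent sample $x_1',\dots,x_n'$. Condition on the unordered pairs $\{x_i,x_i'\}$. Take a $[0,1]$-valued $8\gamma$-cover $\mathcal N$ of $\mathcal F$ on the resulting $2nK$ entries. For $\tilde f\in\mathcal N$, let

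$$\phi=(\|\tilde f-f\|_\infty-\rho-8\gamma)_+^2\in[0,1].$$

The supremum is at most $n^{-1}\max_\phi\sum_i(\phi(x_i')-3\phi(x_i))$. After random swaps within the pairs, each sum has the form

$$Y_\phi=\sum_i\big[2\sigma_i(\phi(x_i')-\phi(x_i))-\phi(x_i)-\phi(x_i')\big],$$

with independent uniform signs $\sigma_i$. Since $\cosh u\le e^{u^2/2}$, and $(a-b)^2\le a+b$ for $a,b\in[0,1]$, we have $\mathbb Ee^{Y_\phi/2}\le1$. Thus $\mathbb E\max_\phi Y_\phi\le2\ln|\mathcal N|$. The covering bound completes the proof. ∎

**Lemma 5.** *In the standard protocol, the learner can use unlabeled data independent of the pool to fix a function $\tilde\eta$ with two properties. A fresh label with mean $\tilde\eta(x_i)$ can almost surely be obtained with one query. For every $f\in\mathcal F$,*

$$\mathbb E\sum_c\big(|\tilde\eta(x)[c]-f(x)[c]|-35\gamma\big)_+^2\le3\,\mathbb E\|\eta(x)-f(x)\|_2^2+1/n .$$

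*Proof.* Draw an auxiliary sample of size $n'$ with $6K\epsilon_{n'}\le1/n$. Choose a finite subset of $\mathcal F$ that is a sup-norm $\gamma$-cover on this sample. Partition $\mathcal X$ into finitely many cells according to the values $\lfloor f'(x)[c]/\gamma\rfloor$, over all $c$ and all $f'$ in the cover.

In this proof a bar denotes conditional expectation given the cell. Set $\tilde\eta=\bar\eta$. To obtain a label with this mean, draw fresh points until one falls in the cell of $x_i$, and query it. Pool points almost surely lie in cells of positive mass.

Given $f$, let $f'$ be a member of the cover within $\gamma$ of $f$ on the auxiliary sample. Put $\phi=(\|f'-f\|_\infty-17\gamma)_+$. Lemma 4 with $\rho=\gamma$ gives $\mathbb E\phi^2\le\epsilon_{n'}$. Since $f'$ varies by at most $\gamma$ on each cell,

$$\|\bar f-f\|_\infty\le(17\gamma+\bar\phi)+\gamma+(17\gamma+\phi).$$

With $\xi=\eta-f$, the $c$-th summand in the statement is therefore at most $(|\bar\xi[c]|+\bar\phi+\phi)^2$. By Jensen's inequality, the expected sum is at most $3\,\mathbb E\|\xi\|_2^2+6K\epsilon_{n'}$. ∎

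## B Proof of the Lower Bound (Theorem 4.2)

Since $\theta'<\theta(\mathcal F,\gamma)$, there are $\mu$, $g$, $t>\gamma$ and $r$ for which the set in Definition 2.2 has mass greater than $\theta'r^2/t^2$. Let $\mu'$ be $\mu$ conditioned on that set. Each $x$ in its support has a witness whose squared $\mu'$-distance from $g$ is at most $t^2/\theta'$. Shrinking the witness toward $g$ gives $f_x\in\mathcal F$ with

$$\|f_x(x)-g(x)\|_2=\gamma,\qquad\|f_x-g\|_{\mu'}^2\le\gamma^2/\theta' .$$

Draw $m=\lceil\theta'\rceil$ independent points $x_i$ from $\mu'$, and put $G_{ij}=\|f_{x_i}(x_j)-g(x_j)\|_2^2$. Then

$$\mathbb E\sum_{i,j}G_{ij}\le m\gamma^2+m(m-1)\gamma^2/\theta'\le2m\gamma^2 .$$

Fix a realization satisfying this bound. The set $I=\{j:\sum_iG_{ij}\le4\gamma^2\}$ has at least $m/2$ elements. Let the marginal be uniform on the list $(x_j)_{j\in I}$.

Each listed point has mass at least $1/(2\theta')$. By Markov's inequality, at any given listed point the learner's sup-norm error is less than $2\rho$ with probability at least $3/4$. For $i\in I$ we have $\|f_{x_i}(x_i)-g(x_i)\|_\infty\ge4\rho$. The learner therefore distinguishes $g$ from $f_{x_i}$ with both error probabilities at most $1/4$. It follows that

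$$\mathrm{KL}(\mathbb P_g\,\|\,\mathbb P_{f_{x_i}})\ge\tfrac12\ln3>\tfrac12 .$$

A query at $x_j$ contributes at most $G_{ij}/p_0$ to this divergence, by comparison with the $\chi^2$-divergence. Summing over $i\in I$, a learner with $N$ queries must satisfy $|I|/2\le4\gamma^2N/p_0$. Since $|I|\ge\theta'/2$, we get $N\ge p_0\theta'/(16\gamma^2)$. ∎

## C Instantiating for Noise Conditions (Corollary 1)

Let $\hat c$ be the class predicted at $x$, and let $G=\max_c\eta(x)[c]-\eta(x)[\hat c]$. Then $\mathcal E_{0\text{-}1}(\hat f)=\mathbb E_xG$ and $G\le2\|\hat f(x)-\eta(x)\|_\infty$.

If $0<G\le4C\gamma$, then $\mathsf{margin}(\eta(x))\le4C\gamma$. If $G>4C\gamma$, then $\|\hat f(x)-\eta(x)\|_\infty-C\gamma\ge G/4$, and so

$$G\le\frac{G^2}{4C\gamma}\le\frac4{C\gamma}\big(\|\hat f(x)-\eta(x)\|_\infty-C\gamma\big)_+^2 .$$

Taking expectations and applying Theorem 4.1 gives the general bound.

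Under Massart noise, choose $\gamma=\gamma_0/(5C)$, so that the first term vanishes. Under Tsybakov noise, choose $\gamma=\varepsilon^{1/(1+\beta)}/(4C)$, so that it is at most $c_0\varepsilon$. In both cases take $\epsilon=\gamma\varepsilon/4$. ∎

## D Comparing with Prior Assumptions (Claim 1)

Identify each function with its first coordinate.

*Part 1.* Let $\mathcal V=\mathrm{span}(\mathcal F-\mathcal F)$. If $\dim\mathcal V\ge m$, there are $m$ points on which $\mathcal V$ restricts to all of $\mathbb R^m$. The restriction of $\mathcal F$ to these points is convex and full-dimensional. It has an interior point, so the points are pseudo-shattered. Hence $\dim\mathcal V\le d$.

Given $\mu$, let $(b_j)$ be an $L_2(\mu)$-orthonormal basis of the restriction of $\mathcal V$ to the support of $\mu$. On that support, $v(x)^2\le\|v\|_\mu^2\sum_jb_j(x)^2$ for all $v\in\mathcal V$. The sum has mean at most $d$, so Markov's inequality gives $\theta(\mathcal F,\gamma)\le d$.

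*Part 2.* Let $f^*$ be the population least squares fit, and put $u=f^*-\frac12$ and $v=\eta-\frac12$. Applied to the whole space with $\psi(t)=t$, the assumption says that almost surely $u\ge v$ where $v>0$, and $u\le v$ where $v<0$. Thus $\mathbb E[(u-v)v]\ge0$.

Since $\frac12\in\mathcal F$ and $\mathcal F$ is convex, optimality of $f^*$ gives $\mathbb E[(u-v)u]\le0$. Subtracting the two inequalities yields $\mathbb E(u-v)^2\le0$, so $\mathsf A=0$. ∎
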